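# On $L_1$ Density Estimation from Censored Data under Gill's Condition: Kaplan–Meier Weights versus the Full Penalized Likelihood

Claude

*Autonomous unpublished manuscript*

Short Title: $L_1$ Rates Under Censoring

Key Words and Phrases: maximum penalized likelihood estimation, censored data, Kaplan–Meier estimator, minimax rate, Fisher information.

## Abstract

Two censored-data versions of the first Good–Gaskins density estimator are compared in the $L_1$ norm on the half-line. The density is assumed to have finite Fisher information and a moment of order $\tau>0$, and the censoring to satisfy Gill's condition $\int dF/(1-G)<\infty$. When these three quantities are bounded by a sufficiently large constant, the minimax rate is $n^{-1/3}$ for $\tau>2$, $(\log n/n)^{1/3}$ for $\tau=2$, and $n^{-2\tau/(5\tau+2)}$ for $\tau<2$. The maximizer of the full penalized likelihood, suitably tuned, attains it in each case. For the estimator of Klonias and Wierman, which uses Kaplan–Meier weights, the exact worst-case exponent is $\tau/(3\tau+1)$, which is always smaller. A single decreasing density with Pareto censoring shows that no choice of bandwidth improves this exponent.

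## 1. Introduction

A standard way to adapt a procedure to randomly censored data is to replace the empirical distribution by the estimator $\hat F_n$ of Kaplan and Meier (1958). Klonias and Wierman (1985) did this for the first maximum penalized likelihood estimator (MPLE) of Good and Gaskins (1971). Their estimator maximizes

$$n\int \log f\,d\hat F_n-\alpha\int\{(f^{1/2})'\}^2$$

over densities $f$. They assumed a moment of order $\tau>2$, the integrability condition of Gill (1983), finite Fisher information, and finitely many sign changes of $f'$. Their bound on the $L_1$ error is $O_p(n^{-d})$ for $d<(\tau-2)/(6\tau)$.

Lubecke and Padgett (1985) attached the same penalty to the censored-data likelihood itself, and proved existence and uniqueness of the maximizer. We call it the full likelihood estimator. As Klonias and Wierman pointed out, that work left its consistency open.

We determine how far the $L_1$ rate can be improved under these assumptions, allowing any $\tau>0$. The worst-case rates are as follows.

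| | $\tau>2$ | $\tau=2$ | $0<\tau<2$ |
|---|---|---|---|
| Kaplan–Meier weights, best bandwidth (within a factor $\log^3 n$) | $n^{-\tau/(3\tau+1)}$ | $n^{-2/7}$ | $n^{-\tau/(3\tau+1)}$ |
| Full likelihood, and minimax over all estimators | $n^{-1/3}$ | $(\log n/n)^{1/3}$ | $n^{-2\tau/(5\tau+2)}$ |

For $\tau=3$, for instance, the exponent $1/18$ improves to $3/10$ and no further, whereas the full likelihood gives $1/3$. The two estimators coincide when nothing is censored, so the loss comes from the Kaplan–Meier weighting. The condition $\tau>2$ of Klonias and Wierman turns out to be exactly the condition for a cube-root minimax rate.

The difference can be seen in the Euler equations. Kaplan–Meier weighting leads to a constant bandwidth $h$. The full likelihood leads to a local bandwidth $h\,q(x)^{-1/2}$, where $q$ plays the part of $1-G$ but depends on the estimate itself. The main step of our analysis is a one-sided bound for $q$ in terms of $1-G$. One side suffices, because the $L_1$ distance between densities is determined by the positive part of their difference.

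For uncensored data, Eggermont and LaRiccia (1999) obtained kernel-type $L_1$ rates for the MPLE by comparing it with a two-sided exponential kernel estimator. We use their device for the Kaplan–Meier version. The lower bound $n^{-1/3}$ for one derivative is classical (Bretagnolle and Huber (1979)), and tail conditions are known to affect uncensored minimax rates (Goldenshluger and Lepski (2014)). Under censoring, Gijbels and Klonias (1991) proved consistency of MPLEs in the Koziol–Green model. Kernel estimators were studied by Marron and Padgett (1987), in $L_1$ by Kulasekera (1995), and with nearest neighbor bandwidths, which respond to the censoring, by Mielniczuk (1986). We know of no earlier determination of the minimax $L_1$ rate under Gill's condition, or of a separation in rate between the two MPLEs.

The estimators are formulated in Section 2. Section 3 contains the assumptions, the bounds and the example. The auxiliary lemmas, including the bound for $q$, are proved in Section 4.

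## 2. Formulation of the Estimators

**The Random Censorship Model:** Let $X_1,\dots,X_n$ be i.i.d. positive lifetimes with density $f$ and distribution function $F$. The censoring times $Y_1,\dots,Y_n$ are i.i.d., positive and independent of the lifetimes. Their distribution function $G$ may have jumps and mass at infinity. We observe $Z_i=X_i\wedge Y_i$ and $\delta_i=I\{X_i\le Y_i\}$. Write

$$\bar F=1-F,\qquad \bar G=1-G,\qquad \bar H=\bar F\bar G,\qquad v=f^{1/2}.$$

Let $\mu_n$ and $\nu_n$ put mass $1/n$ at each uncensored and each censored observation, respectively. Put $\bar H_n(x)=(\mu_n+\nu_n)(x,\infty)$ and $\mu(dx)=E\mu_n(dx)=f\bar G\,dx$. Let $\hat S_n=1-\hat F_n$ and $\gamma_n$ be the product-limit estimators of $\bar F$ and $\bar G$. Almost surely no uncensored observation is tied with another observation, and then

$$\hat S_n\gamma_n=\bar H_n,\qquad d\hat F_n=d\mu_n/\gamma_n,\qquad d\gamma_n=-d\nu_n/\hat S_n. \tag{2.1}$$

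Unmarked integrals and norms are over $[0,\infty)$, and $W=\{u\in L_2:u'\in L_2\}$. If every observation is censored, both estimators are set equal to a fixed density. We exclude this case in the rest of the section.

**The Kaplan–Meier Weighted Estimator:** Klonias and Wierman index their half-line estimator by $h=(\alpha/\lambda)^{1/2}$, where $\lambda$ is the Lagrange multiplier. After rescaling, the estimator is $f_{n,h}=z^2/\|z\|_2^2$, where $z=z_h\in W$ is the positive solution of

$$h^2\int z'\phi'+\int z\phi=\int\frac{\phi}{z}\,d\hat F_n\qquad\forall\phi\in W. \tag{2.2}$$

Thus $z$ is a positive combination of the functions $e^{-|x-Z_i|/h}+e^{-(x+Z_i)/h}$ with $\delta_i=1$, and $h|z'|\le z$. Taking $\phi=z$ gives

$$\|z\|_2^2\ge \hat F_n(\infty)/2. \tag{2.3}$$

Following Eggermont and LaRiccia (1999), we replace $\phi$ by $z\phi$ in (2.2) and obtain

$$z^2-\tfrac12h^2(z^2)''=d\hat F_n-h^2(z')^2,\qquad (z^2)'(0)=0. \tag{2.4}$$

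Equivalently, $z^2=K_h\{d\hat F_n-h^2(z')^2dx\}$. Here $K_h$ has the kernel $\frac\kappa2\{e^{-\kappa|x-y|}+e^{-\kappa(x+y)}\}$, $\kappa=\sqrt2/h$, which is a probability density in $x$.

**The Full Likelihood Estimator:** Put $S(x)=1-\int_0^xu^2$. The estimator of Lubecke and Padgett, with $\alpha=nh^2$, is $g_{n,h}=u^2$, where $u\ge0$ maximizes

$$\int\log u^2\,d\mu_n+\int\log S\,d\nu_n-h^2\int(u')^2 \tag{2.5}$$

over $u\in W$ with $\|u\|_2=1$. We need its Euler equation in the following form.

**Proposition 2.6:** The maximizer exists, is unique and is everywhere positive. For some $\lambda>0$, the nonincreasing function $q(x)=\lambda+\int_{(x,\infty)}d\nu_n/S$ satisfies

$$h^2\int u'\phi'+\int qu\phi=\int\frac\phi u\,d\mu_n\qquad\forall\phi\in W. \tag{2.7}$$

**Proof.** Relax the constraint to $\|u\|_2\le1$. Since $\|u\|_\infty^2\le2\|u'\|_2$, a maximizing sequence is bounded in $W$. A subsequence converges weakly and locally uniformly to a maximizer, which we may take to be nonnegative. The Lagrange condition is (2.7), with $\lambda\ge0$ and $\lambda(1-\|u\|_2)=0$.

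Away from the uncensored observations, $u$ is $C^1$ and $h^2u''=qu$. Also $u'(0)=0$. At a zero of $u$ we would have $u'=0$, so $u$ would vanish up to an adjacent uncensored observation, making (2.5) equal to $-\infty$. Hence $u>0$. If $\lambda=0$, then $u$ is linear beyond the last observation, which is impossible for a positive function in $L_2$. So $\lambda>0$ and $\|u\|_2=1$.

Finally, (2.5) is strictly concave as a function of the positive density $u^2$, which gives uniqueness. $\square$

## 3. Rates of Convergence

**Assumptions:** For $\tau>0$ and $B\ge1$, let $\mathcal C(\tau,B)$ be the class of pairs $(f,G)$ satisfying

A1: $\int(1+x)^\tau f(x)\,dx\le B$.

A2: $\int dF/\bar G\le B$.

A3: $v\in W$ and $\|v'\|_2^2\le B$.

These are quantitative forms of the first three assumptions of Klonias and Wierman. In A2 we integrate over all of $F$. This excludes mass of $F$ beyond the support of $G$, where $f$ is not identifiable. Their remaining assumption for convergence in probability is

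A4: $f'$ has finitely many sign changes.

Our upper bounds do not use A4, and all densities in our lower bounds satisfy it. As in their paper, no uniform bound on the number of sign changes is imposed.

Throughout, $c$ and $C$ are positive constants depending only on $\tau$ and $B$, and $n\ge n_0(\tau,B)$. We record two facts. By A1 and A2,

$$\bar F(x)\le B\min\{\bar G(x),(1+x)^{-\tau}\}. \tag{3.1}$$

Since $f(x)=-2\int_x^\infty vv'$, A3 and (3.1) give

$$f\le2(B\bar F)^{1/2},\qquad \bar G\ge 1/(2B)\ \text{ on }[0,1/(4\sqrt B)]. \tag{3.2}$$

Define $\rho_n$ and $\Lambda(h)$ by

$$(\rho_n,\Lambda(h))=\begin{cases}(n^{-1/3},\ 1),&\tau>2,\\ ((\log n/n)^{1/3},\ \log(1/h)),&\tau=2,\\ (n^{-2\tau/(5\tau+2)},\ h^{1/2-1/\tau}),&\tau<2.\end{cases}$$

The event $\Omega_n$ below is that of Lemma 4.1, and has probability at least $1-1/n$.

**The Minimax Lower Bound:**

**Theorem 3.3:** Let $B\ge B_0(\tau)$, and let $\bar G(x)=(1+x)^{-\tau}$ be known. Every estimator $\hat f$ satisfies

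$$\sup E\|\hat f-f\|_1\ge c\rho_n,$$

where the supremum is over the $f$ satisfying A4 with $(f,G)\in\mathcal C(\tau,B)$.

**Proof.** We use the method of Assouad (1983), on several scales at once when $\tau=2$. Let $f_*$ be the density on $[0,1]$ whose square root is continuous, vanishes at the ends, is linear on the outer thirds and is constant on the middle third. Put $L_j=2^j$. Let $\mathcal J$ be a set of $J$ nonnegative integers with $JL_j^{1+5\tau/2}\le n$ for $j\in\mathcal J$. For these $j$ define

$$\pi_j=\frac{L_j^{-\tau}}{2J},\qquad a_j=\frac14\Big(\frac{JL_j^{1+5\tau/2}}{n}\Big)^{1/3},\qquad k_j=\Big\lceil \frac{L_j^{1+\tau/2}}{a_j}\Big\rceil .$$

Start from the density

$$\Big(1-\sum\pi_j\Big)f_*(x)+\sum\pi_jL_j^{-1}f_*(x/L_j-1).$$

Divide the middle third of $[L_j,2L_j]$ into $k_j$ equal cells. On each cell $[x_0,x_0+s]$, multiply the density by $1\pm a_j\sin(2\pi(x-x_0)/s)$. Every choice of signs gives a density satisfying A4, with

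$$\int\frac f{\bar G}=\int(1+x)^\tau f\le2^\tau+3^\tau .$$

Moreover, $\|v'\|_2^2$ is at most an absolute constant times $1+\sum\pi_j(a_jk_j/L_j)^2\le3$. These bounds determine $B_0(\tau)$.

Change the sign on one cell at scale $j$. The density changes only on that cell, by at least $ca_j\pi_j/k_j$ in $L_1$. To compare the laws of one observation, reveal $Y$ as well. If $Y\le L_j$, the two conditional laws of $(Z,\delta)$ agree. Otherwise, given $Y$, the observation is a function of $X$. The squared Hellinger distance is therefore at most

$$C\bar G(L_j)a_j^2\pi_j/k_j\le C/n .$$

Hence the total variation distance between the two sample laws is bounded away from one. Averaging over the signs and adding the two-point bounds over the cells, we find that the maximal risk is at least

$$c\sum a_j\pi_j\ge c\Big(\frac Jn\Big)^{1/3}\frac1J\sum_{j\in\mathcal J}L_j^{(2-\tau)/6}.$$

For $\tau>2$ take $\mathcal J=\{0\}$. For $\tau=2$ take $\mathcal J=\{0,\dots,J-1\}$ with $J=\lfloor(\log_2n)/12\rfloor$. For $\tau<2$ take only the largest $j$ with $L_j^{1+5\tau/2}\le n$. Each choice gives $c\rho_n$. $\square$

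**The Rate of the Full Likelihood Estimator:**

**Theorem 3.4:** For $(f,G)\in\mathcal C(\tau,B)$ and $n^{-1/2}\log n\le h\le1/2$,

$$E\|g_{n,h}-f\|_1\le C\Big\{h+\Big(\frac{\Lambda(h)}{nh}\Big)^{1/2}\Big\}.$$

In particular, the risk is at most $C\rho_n$ when $h=\rho_n$.

This choice of $h$ does not involve $G$ or $B$, and is the same for all $\tau>2$.

**Proof.** We first construct a weight that varies slowly on the scale $h\bar G^{-1/2}$, in the manner of Agmon (1982). Choose $b$ with $\bar F(b)=h$. By (3.1), $\bar G\ge h/B$ and $(1+x)^\tau\le B/h$ on $[0,b]$. So $[0,b]$ splits into at most $C\log(1/h)$ intervals $I_j$, on each of which both functions vary by a factor of at most two. Put

$$a(x)=\min\Big\{1,\frac{(1+x)^{-\tau}}{\bar G(x)}\Big\},\qquad d(x,y)=\frac1h\Big|\int_x^y\bar G^{1/2}\Big|,$$

$$\sigma(x)^2=\max_j\Big\{e^{-d(x,I_j)}\sup_{I_j}a\Big\},\qquad x\ge0 .$$

Then $0<\sigma\le1$ and $h|\sigma'|\le\frac12\bar G^{1/2}\sigma$. On $[0,b]$ we have $\sigma^2\ge a$ and $a\bar G^{1/2}\le(1+x)^{-\tau/2}$. Also, the integral of $e^{-d(x,I_j)}\bar G^{1/2}$ outside $I_j$ is at most $2h$. Consequently

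$$\int_0^b\frac{f}{\sigma^2\bar G}\le2B,\qquad \int\sigma^2\bar G^{1/2}\le4\int_0^b(1+x)^{-\tau/2}dx+Ch\log\frac1h\le C\Lambda(h). \tag{3.5}$$

Next let $\eta=(v-u)_+$, $\psi=\sigma\eta$ and $p=\max(q,\bar G)$, and define

$$\xi(\phi)=\int\frac{\sigma\phi}{v}\,d(\mu_n-\mu).$$

Take $\phi=\sigma^2\eta$ in (2.7). We have $q\le p$ and $\eta/u\ge\eta/v$, and $u=v-\eta$ where $\eta>0$. Therefore

$$h^2\int\eta'(\sigma^2\eta)'+\int p\psi^2\le h^2\int v'(\sigma\psi)'+\int(p-\bar G)v\sigma\psi-\xi(\psi).$$

Write $\mathcal E^2=h^2\|\psi'\|_2^2+\int p\psi^2$. Since $\eta'(\sigma^2\eta)'=(\psi')^2-(\sigma'/\sigma)^2\psi^2$, the left side is at least $\frac34\mathcal E^2$. Also $h\|(\sigma\psi)'\|_2\le\frac32\mathcal E$. By the Cauchy–Schwarz inequality,

$$\tfrac34\mathcal E\le\tfrac32h\sqrt B+\Big(\int\frac{(q-\bar G)_+^2}{q}\,dF\Big)^{1/2}+\Xi, \tag{3.6}$$

where $\Xi$ is the supremum of $|\xi(\phi)|$ over $\phi\in W$ with $h^2\|\phi'\|_2^2+\int\bar G\phi^2\le1$. By Proposition 4.5, the middle term is at most $Ch$ on $\Omega_n$.

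For such $\phi$, and for $\bar G(x)>0$, monotonicity of $\bar G$ gives

$$\int_0^x|(\phi^2)'|\le h^{-1}\bar G(x)^{-1/2}.$$

By (3.2), the average of $\phi^2$ over $[0,1/(4\sqrt B)]$ is at most $C$. It follows that $\phi(0)^2\le C/h$, and then that $\phi(x)^2\le Ch^{-1}\bar G(x)^{-1/2}$. Remark R4 and (3.5) now yield $E\,\Xi^2\le C\Lambda(h)/(nh)$.

Finally, both $f$ and $u^2$ are densities, so by (3.5),

$$\|u^2-f\|_1=2\int(f-u^2)_+\le4\int v\eta\le4\bar F(b)+4(2B)^{1/2}\mathcal E .$$

Take expectations and use (3.6). The complement of $\Omega_n$ contributes at most $2/n$. $\square$

**The Rate of the Kaplan–Meier Weighted Estimator:**

**Theorem 3.7:** For $(f,G)\in\mathcal C(\tau,B)$ and $n^{-1/2}\le h\le1$,

$$E\|f_{n,h}-f\|_1\le C\{h+(nh)^{-\tau/(2\tau+1)}\}.$$

In particular, the risk is at most $Cn^{-\tau/(3\tau+1)}$ when $h=n^{-\tau/(3\tau+1)}$.

**Proof.** Use the notation of Lemma 4.8, with $h_0=h$. We have $\|f_{n,h}-f\|_1\le2\|z^2-f\|_1$. By (2.4),

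$$\|z^2-f\|_1\le h^2\|z'\|_2^2+D+\|K_h(m_n-m)\|_1+V+\|K_hf-f\|_1 .$$

Lemma 4.8 bounds the expectation of the first two terms on $\Omega_n$ by $C(h^2+V)$. The last term is at most $h\|f'\|_1\le2h\sqrt B$.

Beyond $b$, the function $K_h(m_n-m)$ is a multiple of $e^{-\sqrt2x/h}$. Its $L_1$ norm is therefore at most $\sqrt b+2$ times its $L_2$ norm. By A2, the expected square of the $L_2$ norm is at most $\sqrt2B/(nh)$. Since $1+b\le(B/V)^{1/\tau}$ and $(nh)^{-1}=V^{2+1/\tau}$, the third term has expectation at most $CV$. $\square$

We now show that the exponent in Theorem 3.7 is exact. Let $\bar G(x)=(1+x)^{-\tau}$ and

$$f(x)=\begin{cases}c_0\Big\{24-11x+\sum_{j\ge1}j^{-2}2^{-j}\cos(2\pi2^jx)\Big\},&0\le x\le1,\\[4pt] f(1)\,x^{-\tau-1}(1+\log x)^{-2},&x>1,\end{cases}$$

where $c_0$ is the normalizing constant. The derivative of the series is bounded by $\pi^3/3<11$. So $f$ is positive, continuous and strictly decreasing, and $f'/f$ is bounded. Also $\int(1+x)^\tau f<\infty$. The pair therefore satisfies A1–A4 for some $B=B(\tau)$.

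**Theorem 3.8:** For this fixed pair, with probability tending to one,

$$\|f_{n,h}-f\|_1\ge c\,n^{-\tau/(3\tau+1)}(\log n)^{-3}\qquad\text{simultaneously for all }h>0 .$$

**Proof.** Put $t_n=n^{-\tau/(3\tau+1)}$, and apply Lemma 4.8 with $h_0=t_n\log^2n$. Then

$$V=t_n(\log n)^{-2\tau/(2\tau+1)} .$$

We work on $\Omega_n$. There $\hat S_n(b)\le2V\le1/3$, so (2.3) gives $\|z_h\|_2^2\ge1/3$ for all $h$.

(i) *Bandwidths $h\le h_0$ miss the tail.* Let $L=V^{-1/\tau}$, so that $L^{2\tau+1}=nh_0$. The expected number of uncensored observations in $[L/2,3L]$ is at most

$$CnL^{-2\tau}/\log^2n=CL/(h_0\log^2n).$$

Let $U$ be the set of points of $[L,2L]$ at distance more than $h_0\log n$ from every uncensored observation. The rest of $[L,2L]$ has length $O_p(L/\log n)$. With probability tending to one, therefore,

$$\int_Uf\ge cV/\log^2n\ge ct_n/\log^3n .$$

On the other hand, (2.4) gives $f_{n,h}\le3K_h\,d\hat F_n$. For every $h\le h_0$ it follows that $\int_Uf_{n,h}\le3e^{-\sqrt2\log n}\le3/n$.

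(ii) *Bandwidths $h\ge h_0$ erase an oscillation.* Choose $\omega=2\pi2^j$ with $4\le\omega h_0<8$. By orthogonality,

$$\beta:=\int_0^1f(x)\cos\omega x\,dx=c_0j^{-2}2^{-j-1}\ge ct_n,\qquad\int_0^1f(x)\cos3\omega x\,dx=0 .$$

Let $\phi(x)=\cos\omega x-\cos3\omega x$ on $[0,1]$, and $\phi=0$ elsewhere. Both $\phi$ and $\phi'$ vanish at $0$ and $1$, so (2.4) gives

$$\int z^2(\phi-\tfrac12h^2\phi'')=\int\phi\,d\hat F_n-h^2\int(z')^2\phi .$$

Put $s=h^2\omega^2/2\ge8$ and $\Delta=\|f_{n,h}-f\|_1$. The left side is at least

$$\|z\|_2^2\{(1+s)(\beta-\Delta)-(1+9s)\Delta\}\ge\|z\|_2^2(1+s)(\beta-10\Delta).$$

Since $b\ge1$, the variable $\int\phi\,dm_n$ has mean $\beta$ and variance at most $4B/n\le4BV^2$. By Lemma 4.8, the right side is thus at most $\beta+Ch^2+O_p(V)$, and the random term does not depend on $h\ge h_0$. Dividing by $\|z\|_2^2(1+s)$, we get

$$\beta-10\Delta\le\beta/3+Ch_0^2+O_p(V).$$

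Both $h_0^2$ and $V$ are $o(t_n)$. So $\Delta\ge\beta/20$ for all $h\ge h_0$, with probability tending to one. $\square$

Theorem 3.8 covers every data-based bandwidth, and even a bandwidth chosen with knowledge of $f$. Together with Theorem 3.4, it compares the two estimators on the same samples.

**Corollary 3.9:** Let $\tau>2$ and $d<1/(9\tau+3)$. For the pair in Theorem 3.8, with probability tending to one,

$$\inf_{h>0}\|f_{n,h}-f\|_1\ \ge\ n^{d}\,\|g_{n,n^{-1/3}}-f\|_1 .$$

## 4. Auxiliary Lemmas

We use the following known facts.

R1: With probability at least $1-1/(2n)$, every interval $I$ satisfies

$$|\mu_n(I)-\mu(I)|\le C_1\{(\mu(I)\log n/n)^{1/2}+\log n/n\},$$

and the same bound holds with $\bar H_n(x),\bar H(x)$ in place of $\mu_n(I),\mu(I)$, for every $x$. Here $C_1$ is absolute. This follows from the relative deviation inequalities of Vapnik and Chervonenkis; see Boucheron, Bousquet and Lugosi (2005), Theorem 5.1.

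R2: The process $\mathcal M(t)=n\mu_n[0,t]-\int_0^tn\bar H_n(s-)\,dF/\bar F$ is a martingale, and its predictable variation is the subtracted integral. For $t\le\max Z_i$ with $\bar F(t)>0$,

$$\frac{\hat S_n(t)}{\bar F(t)}=1-\int_0^t\frac{\hat S_n(s-)}{\bar F(s)}\,\frac{d\mathcal M(s)}{n\bar H_n(s-)} .$$

See Gill (1983).

R3: Suppose a martingale starts at zero, has jumps bounded by $a$, and has predictable variation at most $s^2$. Then its absolute value ever reaches $y$ with probability at most $2\exp\{-y^2/(2s^2+2ay)\}$. See van de Geer (1995), Lemma 2.1.

R4: Let $Q$ be a continuous positive definite quadratic form on $W$, with $\phi(x)^2\le k(x)Q(\phi)$ wherever $\bar G(x)>0$. Then the $Q$-norm $\Xi$ of the functional $\phi\mapsto\int(a\phi/v)\,d(\mu_n-\mu)$ satisfies

$$E\,\Xi^2\le n^{-1}\int_{\{\bar G>0\}} a^2k\bar G\,dx .$$

Indeed, the functional is a centered mean of $n$ i.i.d. elements of the dual Hilbert space, whose squared norms are at most $\delta_ia(Z_i)^2k(Z_i)/f(Z_i)$.

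**Lemma 4.1:** There is an absolute constant $A$ such that, with $\varepsilon=A\log n/n$, the following hold on an event $\Omega_n$ of probability at least $1-1/n$.

(a) $\mu_n(I)\le2\mu(I)+\varepsilon$ for all intervals $I$, and $\bar H_n\le2\bar H+\varepsilon$.

(b) Wherever $\bar H\ge4\varepsilon$, each of $\hat S_n/\bar F$, $\gamma_n/\bar G$ and $\bar G/\gamma_n$ differs from one by at most $(\varepsilon/\bar H)^{1/2}$.

**Proof.** Part (a) follows from R1. For (b), monotonicity of $\bar G$ gives

$$\int_0^x\frac{dF}{\bar F^2\bar G}\le\frac1{\bar H(x-)} . \tag{4.2}$$

Fix $t=2^{-k}\in[\varepsilon,1]$. Restrict the integral in R2 to those $s$ for which

$$\bar H(s)\ge t,\qquad \bar H_n(s-)\ge\bar H(s)/2,\qquad \hat S_n(s-)\le2\bar F(s).$$

The resulting martingale has jumps at most $4/(nt)$ and, by (4.2), predictable variation at most $8/(nt)$. By R3 it is bounded by $C_2(\log n/(nt))^{1/2}$ outside an event of probability $n^{-3}$, where $C_2$ does not depend on $A\ge1$. There are at most $n$ values of $t$.

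For large $A$ this bound is below $1/2$, and on the event in R1 the second restriction follows from the first. The third never takes effect: $\hat S_n/\bar F$ has no upward jumps, so it would first have to equal $2$, contradicting the bound. This proves the assertion for $\hat S_n/\bar F$. The other two follow from R1 and $\gamma_n/\bar G=(\bar H_n/\bar H)/(\hat S_n/\bar F)$, on taking $A$ large enough. $\square$

By (3.1), part (b) applies at a median of $F$. Hence on $\Omega_n$ there is at least one uncensored observation.

**Lemma 4.3:** Let $r=f/\bar F$ be the hazard rate and $r^*(x)=\sup_{t\le x}r(t)$. Under A3,

$$(r^*)^2\le4B/\bar F,\qquad\int(r^*)^2dF\le16B .$$

**Proof.** The first bound follows from $f\le2(B\bar F)^{1/2}$. The variable $U=|f'(X_1)|/f(X_1)$ has $EU^2\le4B$. On $\{X_1\ge t\}$, the martingale $E[U\mid X_1\wedge t]$ equals $\int_t^\infty|f'|/\bar F(t)$, which is at least $r(t)$. Doob's $L_2$ inequality gives the second bound. $\square$

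In the next two results, $u$, $S$ and $q$ are as in Proposition 2.6. Put $w=u^2$ and $N=-h^2uu'=-\frac12h^2w'$, using right derivatives.

**Lemma 4.4:** (a) $N(0)=0$ and $dN\le d\mu_n-qw\,dx$.

(b) $qS\le\bar H_n+N$. In particular, $q(0)\le1$.

(c) $N\le hq^{1/2}w$.

**Proof.** Equation (2.7) says that $u'(0)=0$ and $h^2du'=qu\,dx-d\mu_n/u$. Thus

$$dN=d\mu_n-\{qw+h^2(u')^2\}\,dx,$$

which gives (a). Beyond the last observation $u$ decays exponentially, so $N(\infty)=0$. Integration by parts gives $\int_x^\infty qw=q(x)S(x)-\nu_n(x,\infty)$. Integrating $dN$ over $(x,\infty)$, we obtain

$$q(x)S(x)=\bar H_n(x)+N(x)-h^2\int_x^\infty(u')^2,$$

which gives (b).

For (c), fix $x$ and let $\kappa=q(x)^{1/2}/h$. As $q$ is nonincreasing, $du'\le\kappa^2u\,dt$ on $(x,\infty)$. So $(u'+\kappa u)e^{-\kappa t}$ is nonincreasing there and tends to zero. Hence $u'(x)+\kappa u(x)\ge0$. $\square$

We can now prove the one-sided bound on which Theorem 3.4 rests.

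**Proposition 4.5:** Under the assumptions of Theorem 3.4, almost surely on $\Omega_n$,

$$\int\frac{(q-\bar G)_+^2}{q}\,dF\le Ch^2 .$$

**Proof.** Let $x^*=\inf\{x:\bar H(x)\le h^2\}$, so that $\bar H(x^*)\le h^2\le\bar H(x^*-)$. Since $h^2\ge4\varepsilon$, Lemma 4.1 gives $\bar G\le2\gamma_n$ and $\bar F\le2\hat S_n$ on $[0,x^*)$. The second inequality also holds at $x^*$, which almost surely is not an uncensored observation. We shall show that

$$q-\gamma_n\le32hr^*q^{1/2}+16Bh^2/\bar F\qquad\text{on }[0,x^*]. \tag{4.6}$$

Fix $x\le x^*$. The step function $y=\gamma_n/q$ jumps only at censored observations, and $y(0)\ge1$. Let $M\ge1$ be its maximum on $[0,x]$. At a censored observation $t\le x$, the jumps of $\gamma_n$ and $q$ are $-\nu_n\{t\}/\hat S_n(t)$ and $-\nu_n\{t\}/S(t)$. Writing $\Delta$ for the jump at $t$, we get from (2.1) and Lemma 4.4(b)

$$\Delta y=\frac{\bar H_n(t)-q(t)S(t)}{\hat S_n(t)}\,\Delta(1/q)\ \ge\ -\frac{N(t)}{\hat S_n(t)}\,\Delta(1/q). \tag{4.7}$$

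To bound $N(t)$, let $\phi$ solve $h^2\phi''=2q\phi$ with $\phi(0)=1$ and $\phi'(0)=0$. It is positive and increasing. By Lemma 4.4(a),

$$d\big(N\phi+\tfrac12h^2w\phi'\big)=\phi\,dN+qw\phi\,ds\le\phi\,d\mu_n .$$

Integrate over $[0,t]$ and apply Lemma 4.1(a) to the upper level sets of $\phi$, which are intervals. Since $\bar G\le2Mq$ on $[0,t)$, this gives

$$N(t)\phi(t)+w(t)\int_0^tq\phi\le4M\int_0^tq\phi f+\varepsilon\phi(t).$$

By A3, $f(s)\le2f(t)+2B(t-s)$ for $s\le t$. Also

$$h^2\phi'(t)^2=4\int_0^tq\phi\phi'\ge2q(t)\{\phi(t)^2-1\},$$

so that

$$\frac{\int_0^t(t-s)q\phi\,ds}{\int_0^tq\phi\,ds}=\frac{\phi(t)-1}{\phi'(t)}\le\frac h{q(t)^{1/2}} .$$

Thus either $N(t)\le\varepsilon\le h^2$, or $w(t)\le8M\{f(t)+Bhq(t)^{-1/2}\}$. Using Lemma 4.4(c) in the second case, we have in both cases

$$N(t)\le8M\{hq(t)^{1/2}f(t)+Bh^2\}.$$

Now sum (4.7) from a point where $y=M$ up to $x$. Since $q(t)^{1/2}\Delta(1/q)\le2\Delta(q^{-1/2})$, the sums telescope, and

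$$y(x)\ge M(1-\vartheta),\qquad\vartheta=\frac{32hr^*(x)}{q(x)^{1/2}}+\frac{16Bh^2}{q(x)\bar F(x)} .$$

As $M\ge1$ and $y\ge0$, it follows that $y(x)\ge1-\vartheta$, however large $M$ may be. This is (4.6).

On $[0,x^*)$ we have $\gamma_n-\bar G\le(\varepsilon\bar G/\bar F)^{1/2}$. Combining this with (4.6) gives

$$\frac{(q-\bar G)_+^2}{q}\le C\Big\{h^2(r^*)^2+\frac{h^4}{\bar F^2\bar G}+\frac\varepsilon{\bar F}\Big\}.$$

By Lemma 4.3, (4.2) and $\bar F(x^*)\ge h^2$, the $F$-integral over $[0,x^*)$ is at most $C(h^2+\varepsilon\log n)\le Ch^2$.

The integral over $[x^*,\infty)$ is at most $\theta=q(x^*)\bar F(x^*)$. At $x^*$ we have $\gamma_n\bar F\le2\bar H_n\le6h^2$. Multiplying (4.6) by $\bar F(x^*)$ and using Lemma 4.3, we get

$$\theta\le(6+16B)h^2+64h(B\theta)^{1/2}.$$

Hence $\theta\le Ch^2$. $\square$

The last lemma concerns the Kaplan–Meier weighted estimator.

**Lemma 4.8:** Let $(f,G)\in\mathcal C(\tau,B)$ and $n^{-1/2}\le h_0\le1$. Put $V=(nh_0)^{-\tau/(2\tau+1)}$ and choose $b$ with $\bar F(b)=V$. Let $m_n$ and $m$ be the restrictions to $[0,b]$ of $d\mu_n/\bar G$ and $dF$, and let $D$ be the total variation norm of $d\hat F_n-dm_n$.

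(a) $\hat S_n(b)\le2V$ on $\Omega_n$, and $E[D;\Omega_n]\le CV$.

(b) There is a random variable $T\ge0$ with $E[T;\Omega_n]\le CV$ such that, on $\Omega_n$,

$$h^2\|z_h'\|_2^2\le Ch^2+T\qquad\text{for all }h\ge h_0 .$$

**Proof.** Since $V^2\ge n^{-2\tau/(2\tau+1)}$, we have $\varepsilon\log n=o(V^2)$ uniformly in $h_0$. By (3.1), $\bar G\ge V/B$ and $\bar H\ge V^2/B\ge4\varepsilon$ on $[0,b]$. On $\Omega_n$, Lemma 4.1(b) and (2.1) give $\hat S_n(b)\le2V$ and

$$D\le2V+\int(\varepsilon/\bar H)^{1/2}dm_n .$$

Now $Em_n=m$. By the Cauchy–Schwarz inequality and A2, the last integral has expectation at most $\{\varepsilon B\log(1/V)\}^{1/2}\le CV$. This proves (a).

For (b), take $\phi=\eta:=z_h-v$ in (2.2). The function $\chi=\max(1-v/z_h,-1)$ satisfies $|\chi|\le1$, and $\chi\le\eta/v$ where $v>0$. The right side of (2.2) is therefore at most

$$\int\chi\,d\hat F_n\le D+\int\frac\eta v\,dm_n=D+\int_0^bv\eta+\int\frac\eta v\,d(m_n-m).$$

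Let $\Xi$ be the norm of the functional $\phi\mapsto\int(\phi/v)\,d(m_n-m)$ for the form $h_0^2\|\phi'\|_2^2+\|\phi\|_2^2$. Apply R4 with $k=1/h_0$ and $a=I_{[0,b]}/\bar G$. Since $b\le(B/V)^{1/\tau}$, it gives

$$E\,\Xi^2\le\frac{Bb}{nh_0V}\le CV .$$

For every $h\ge h_0$, the quantity $\mathcal E^2=h^2\|\eta'\|_2^2+\|\eta\|_2^2$ satisfies

$$\mathcal E^2\le D-h^2\int v'\eta'-\int_b^\infty v\eta+\Xi\mathcal E\le D+(h\sqrt B+\sqrt V+\Xi)\,\mathcal E .$$

Since $h\|z_h'\|_2\le\mathcal E+h\sqrt B$, part (b) holds with $T=C(D+V+\Xi^2)$. $\square$
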